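\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}^{d-1}}
\def\AA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\EE{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\OO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The Reproducing Kernel Hilbert Space of Differential Neural \\ Tangent Kernel for Non-Symmetric Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A differential operator and a wide neural network define a differential neural tangent kernel (DNTK) on the unit sphere. We ask when two operators give the same reproducing kernel Hilbert space (RKHS), and answer the question for all constant coefficient operators and RePU networks of any depth with Gaussian biases. One RKHS is contained in another exactly when the first symbol is dominated by the second, in the supremum norm, on a family of tubes of length $\lambda$ and width $\lambda^{1/2}$. The same criterion holds on every closed hypersurface with positive principal curvatures. It follows that an operator of order $m$ always enlarges the RKHS by at least $m/2$ derivatives, which is sharp, and that the RKHS is invariant under the orthogonal group if and only if the characteristic cone contains no plane. In particular, the Laplace, heat and wave operators share one RKHS, whereas the second order operators outside the three classical types are classified by their cones.
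\end{abstract}
\maketitle

\section{Introduction}

In the infinite-width limit, the functions that a neural network learns quickly are described by the reproducing kernel Hilbert space (RKHS) of its neural tangent kernel (NTK) \cite{Jacot}. For the ReLU activation and its powers (RePU), this space is well understood. Chen and Xu \cite{ChenXu} and Bietti and Bach \cite{BiettiBach} identified it on the sphere for deep ReLU networks, and Vakili et al.\ \cite{Vakili} treated higher powers. In each case it is a Sobolev space, up to a parity restriction for shallow networks without bias. Related descriptions, including ones on Euclidean domains, are given in \cite{Bach23,ChenLiLin,ElKhoury,LiuMaoXu}, and restrictions of Sobolev kernels to submanifolds are studied in \cite{FuselierWright}.

For physics-informed neural networks \cite{Raissi}, the corresponding object is the differential neural tangent kernel (DNTK) of Jin and Wu; see \cite[Section 2.1]{JWsym}. Its positivity is studied in \cite{Lyu}, its extreme eigenvalues for the Poisson equation in \cite{JWspec}, and its eigenvalue decay is compared with that of the NTK in \cite{Gan}. The work closest to ours is \cite{JWsym}. There Jin and Wu attach to an operator $\AA$ an RKHS $\HH_\AA$ on the sphere, and prove that $\HH_{g\cdot\AA}=g\cdot\HH_\AA$ for $g$ in the orthogonal group $\OO(d)$. For shallow networks with zero-bias initialization, they order the spaces of the identity, the radial derivative, the gradient and the Laplacian. These four kernels are zonal, and their method does not reach a non-symmetric operator such as $\partial_1$ or the wave operator.

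In this work, we ask the converse question: \emph{how much of the operator does the space $\HH_\AA$ remember?} We answer it for all operators with constant coefficients, by giving a necessary and sufficient condition on the symbols for $\HH_\AA\subset\HH_\BB$ (Theorem \ref{T:main}). The condition does not involve the depth, the RePU power or the bias weight, and it is the same on every closed hypersurface with positive principal curvatures. The symmetry of $\HH_\AA$ turns out to be decided neither by the symmetry of $\AA$ nor by its ellipticity, but by the two-dimensional planes on which the principal symbol vanishes. If there are none, then $\HH_\AA$ is a Sobolev space and remembers only the order of $\AA$. Otherwise $\HH_\AA$ is not invariant under $\OO(d)$, and all these planes can be recovered from it.

The analytic core is a comparison theorem for differential operators acting on densities carried by a hypersurface (Theorem \ref{T:layer}). H\"ormander \cite{Hor55} proved such a theorem for functions supported in a bounded open set, where the symbols are compared on unit balls. Gel'man and Maz'ya \cite{GelmanMazya} described the traces of $\AA f$ on a hyperplane, where the Fourier transform in the tangential variables is available. On a curved hypersurface the problem is not translation invariant, and is in general degenerate. Already $\AA=\partial_1$ exhibits the half derivative known from the tangential oblique derivative problem \cite{Hor66}. Our main observation is that the Gaussian weight in Tr\`eves' inequality \cite{Treves,Malgrange} can be centered so that it is essentially constant on a thin shell around the hypersurface. This gains half a derivative for each differentiation of the symbol, which is exactly what is needed to cut the shell into flat plates. To our knowledge, Theorems \ref{T:main} and \ref{T:layer} are new.

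Section \ref{S:prelim} fixes the setting, Section \ref{S:main} states the comparison theorems, and Section \ref{S:impl} draws the consequences. The proofs are in the appendices. Throughout, $d\geq2$, $D=-\mathrm{i}\partial$ and $\jb{\xi}=(1+|\xi|^2)^{1/2}$. The norms of $L^2(\R^d)$ and $H^t(\R^d)$ are $\|\cdot\|$ and $\|\cdot\|_t$. We write $A\lesssim B$ if $A\leq CB$ with $C$ independent of the functions, points, frequencies and scales involved, and $A\asymp B$ if also $B\lesssim A$.

\section{Preliminaries}\label{S:prelim}

\subsection{The operator-fixed DNTK}
We use the fully connected networks of \cite{JWsym}, with $L\geq2$ layers, activation $\sigma(t)=t_+^s$ for an integer $s\geq1$, bias weight $\gamma>0$, and independent standard Gaussian weights and biases. The infinite-width NTK $\Theta^{(L)}$ is defined by $\Theta^{(1)}(x,y)=\Sigma^{(1)}(x,y)=x^\top y+\gamma^2$ and
\begin{equation}\label{E:rec}
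\begin{gathered}
\Sigma^{(\ell+1)}(x,y)=\E[\sigma(f(x))\sigma(f(y))]+\gamma^2,\qquad
\dot\Sigma^{(\ell+1)}(x,y)=\E[\sigma'(f(x))\sigma'(f(y))],\\
\Theta^{(\ell+1)}=\Sigma^{(\ell+1)}+\dot\Sigma^{(\ell+1)}\Theta^{(\ell)},
\end{gathered}
\end{equation}
where $f$ is the centered Gaussian process with covariance $\Sigma^{(\ell)}$. We put
\[
r=s+\tfrac{d-1}{2},\qquad \tau=r-\tfrac12 .
\]

An \textbf{operator} will always be a nonzero linear differential operator with real constant coefficients and order at most $s-1$. The bound on the order makes the parameter gradient of the differentiated network well defined. The recursion for the DNTK in \cite[Section 2.1]{JWsym} results from differentiating \eqref{E:rec} under the expectation, and accordingly we define the operator-fixed DNTK by
\[
\Theta^{(L)}_\AA(x,y)=\AA_x\AA_y\Theta^{(L)}(x,y),
\]
as in \cite{Gan}. Unless it is called scalar, an operator may also be a finite tuple $\AA=(\AA_i)_i$, such as the gradient. In that case $\Theta^{(L)}_\AA=\sum_i\Theta^{(L)}_{\AA_i}$. The identity operator is denoted by $\EE$.

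Let $\Gamma\subset\R^d$ be the boundary of a smooth bounded convex domain, with positive principal curvatures and surface measure $\d S$. The main example is $\Gamma=\Sph$. Let $\HH^{(L)}_\AA$ be the RKHS of $\Theta^{(L)}_\AA$ on $\Gamma$, and let $T^{(L)}_\AA$ be the integral operator on $L^2(\Gamma)$ with this kernel. By Mercer's theorem, $\HH^{(L)}_\AA$ is the range of $(T^{(L)}_\AA)^{1/2}$. Equivalently, it consists of the initial residuals $h$ for which the loss $\|\exp(-tT^{(L)}_\AA)h\|_{L^2(\Gamma)}^2$ of the kernel gradient flow is integrable over $t>0$. We compare ranges by Douglas' lemma \cite{Douglas}: for bounded nonnegative operators $T_1$ and $T_2$,
\begin{equation}\label{E:Douglas}
\operatorname{ran}T_1^{1/2}\subset\operatorname{ran}T_2^{1/2}
\quad\Longleftrightarrow\quad
\jb{T_1h,h}\lesssim\jb{T_2h,h}\ \text{ for all } h .
\end{equation}
All our kernels are real and symmetric, so we may allow complex $h$.

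\subsection{Symbols, tubes and characteristic planes}
Write $\AA=P(D)$, where $P$ is a polynomial with values in $\C$, or in a space of tuples. For $\omega\in\Sph$ and $\lambda\geq1$, define the \textbf{tube}
\[
Z_\lambda(\omega)=\{t\omega+\eta:\ |t|\leq\lambda,\ \eta\perp\omega,\ |\eta|\leq\lambda^{1/2}\},
\qquad\text{and let}\qquad
[P]_{\omega,\lambda}(\xi)=\sup_{\xi+Z_\lambda(\omega)}|P| .
\]
The \textbf{tube weight} of $\AA$ is the function
\begin{equation}\label{E:W}
W_\AA(\omega,\xi)=W_P(\omega,\xi):=[P]_{\omega,\jb{\xi}}(\xi),\qquad \omega\in\Sph,\quad \xi\perp\omega .
\end{equation}
Inequalities between tube weights are understood uniformly over all such pairs $(\omega,\xi)$.

Let $P^{(\alpha)}=\partial^\alpha P$. Mapping the tube affinely onto a unit cylinder and using the equivalence of norms on polynomials of bounded degree, we get, in orthonormal coordinates with $\omega=e_d$ and $\alpha=(\alpha',\alpha_d)$,
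\begin{equation}\label{E:poly}
[P]_{\omega,\lambda}(\xi)\asymp\sum_\alpha\lambda^{|\alpha'|/2+\alpha_d}|P^{(\alpha)}(\xi)|,
\qquad
\sup_{\xi+KZ_\lambda(\omega)}|P|\lesssim K^{\deg P}[P]_{\omega,\lambda}(\xi)\quad(K\geq1).
\end{equation}
The constants do not depend on the coefficients of $P$. The first relation makes $W_\AA$ explicit.

Let $m=\deg P$, and let $P_m$ be the homogeneous part of degree $m$. The \textbf{characteristic cone} of $\AA$ is the zero set of $P_m$ in $\R^d$. By a plane we mean a two-dimensional linear subspace $\Pi\subset\R^d$, and we call it \textbf{characteristic} if it lies in this cone. The multiplicities are
\[
\kappa(\AA,\Pi)=\min\{|\alpha|:\ P_m^{(\alpha)}\not\equiv0\text{ on }\Pi\},\qquad
\kappa(\AA)=\max_\Pi\kappa(\AA,\Pi)\in\{0,\ldots,m\}.
\]
Thus $\kappa(\AA)=0$ if and only if $\AA$ has no characteristic plane.

\section{Comparison of RKHSs}\label{S:main}

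Our main result decides every inclusion between two operator-fixed RKHSs, and between such an RKHS and a Sobolev space.

\begin{theorem}\label{T:main}
Let $\AA$ and $\BB$ be operators, and let $L,L'\geq2$.
\begin{itemize}
\item[(i)] $\HH^{(L)}_\AA\subset\HH^{(L')}_\BB$ if and only if $W_\AA\lesssim W_\BB$. In particular, $\HH_\AA:=\HH^{(L)}_\AA$ is independent of the depth, and
\[
\HH_\AA=\HH_\BB\quad\Longleftrightarrow\quad W_\AA\asymp W_\BB .
\]
\item[(ii)] Let $t>0$. Then $H^t(\Gamma)\subset\HH_\AA$ if and only if $\jb{\xi}^{\tau-t}\lesssim W_\AA(\omega,\xi)$, and $\HH_\AA\subset H^t(\Gamma)$ if and only if $W_\AA(\omega,\xi)\lesssim\jb{\xi}^{\tau-t}$.
\end{itemize}
\end{theorem}

The proof has two parts. The first one removes the network from the problem.

\begin{proposition}\label{P:sob}
For $L\geq2$, the kernel $\Theta^{(L)}$ is of class $C^{2s-2}$, and for each ball $B\subset\R^d$,
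\begin{equation}\label{E:sob}
\iint\Theta^{(L)}(x,y)\nu(y)\overline{\nu(x)}\,\d x\,\d y\asymp\|\nu\|_{-r}^2,\qquad \nu\in C_c^\infty(B).
\end{equation}
Consequently, for every operator $\AA=P(D)$,
\begin{equation}\label{E:form}
\jb{T^{(L)}_\AA h,h}\asymp\|P(D)(h\,\d S)\|_{-r}^2,\qquad h\in L^2(\Gamma).
\end{equation}
\end{proposition}

Estimates of the type \eqref{E:sob} are known for closely related kernels \cite{Bach23,ChenLiLin,ElKhoury,LiuMaoXu}. We include a proof because we need all powers $s$, with a bias in every layer. The second part is the main step. In it, $P$ and $Q$ may have complex coefficients and may be tuples.

\begin{theorem}\label{T:layer}
Let $P$ and $Q$ be nonzero polynomials, $a>\deg P+\frac12$ and $b>\deg Q+\frac12$. Then
\begin{equation}\label{E:layer}
\|P(D)\mu\|_{-a}\lesssim\|Q(D)\mu\|_{-b}\qquad\text{for all }\mu=h\,\d S,\ h\in L^2(\Gamma),
\end{equation}
if and only if
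\begin{equation}\label{E:tube}
\jb{\xi}^{-a}W_P(\omega,\xi)\lesssim\jb{\xi}^{-b}W_Q(\omega,\xi).
\end{equation}
\end{theorem}

\begin{remark}
Both sides of \eqref{E:layer} are finite by the trace theorem. In Fourier variables, \eqref{E:layer} compares two weighted $L^2$ norms of the Fourier extension $\widehat{h\,\d S}$. The tubes are the familiar wave packets of restriction theory, and the necessity of \eqref{E:tube} is a Knapp-type example. In weighted extension inequalities of Stein and Mizohata--Takeuchi type (see \cite{BGNO}), a weighted norm of $\widehat{h\,\d S}$ is bounded from above. Here the difficulty is to bound it from below when the weight has zeros.
\end{remark}

\section{Implications of the comparison}\label{S:impl}

Theorem \ref{T:main} gives $\HH_\EE=H^\tau(\Gamma)$. Jin and Wu \cite{JWsym} observed, in their setting, that the gradient and the Laplacian enlarge the RKHS of the identity. With Gaussian biases, every operator of positive order does so, by at least half of its order.

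\begin{corollary}\label{C:gain}
Let $\AA$ have order $m$, and let $\kappa=\kappa(\AA)$.
\begin{itemize}
\item[(i)] We have
\[
H^{\tau-m/2}(\Gamma)\subset H^{\tau-m+\kappa/2}(\Gamma)\subset\HH_\AA\subset H^{\tau-m}(\Gamma).
\]
The index $\tau-m$ cannot be increased. If $\AA$ is homogeneous or $\kappa\leq2$, then the index $\tau-m+\kappa/2$ cannot be decreased.
\item[(ii)] If $\HH_\AA\subset\HH_\BB$, then the order of $\BB$ is at least $m$. If it equals $m$, then every characteristic plane of $\BB$ is characteristic for $\AA$. Thus $\HH_\AA$ determines the order and the characteristic planes of $\AA$.
\end{itemize}
\end{corollary}

For $d\geq3$, the operator $\partial_1^m$ has $\kappa=m$, so the universal gain $m/2$ is sharp. As another example, take the tuple $(\partial_j)_{j\in J}$, whose RKHS is $\sum_{j\in J}\HH_{\partial_j}$. This sum equals the RKHS $H^{\tau-1}(\Gamma)$ of the full gradient if and only if $|J|\geq d-1$.

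\begin{remark}
The gain comes from the curvature. The proof of \eqref{E:form} works for any smooth closed hypersurface. Suppose that $d\geq3$ and that the hypersurface has a flat piece parallel to $e_1$ and $e_2$. For $h=\chi(y)e^{\mathrm{i}\lambda y_2}$, with $\chi$ a cutoff on that piece, we have $\|\partial_1(h\,\d S)\|_{-r}\lesssim\lambda^{-\tau}$ and $\|h\|_{H^{-t}}\asymp\lambda^{-t}$. Hence $\HH_{\partial_1}$ contains no $H^t$ with $t<\tau$.
\end{remark}

Symmetric operators have zonal kernels \cite{JWsym}, and the symmetric scalar operators with constant coefficients are the polynomials in the Laplacian. The class of operators with a symmetric RKHS is much larger.

\begin{corollary}\label{C:sym}
Let $\Gamma=\Sph$, and let $\AA$ have order $m$. The following are equivalent:
\begin{itemize}
\item[(a)] $g\cdot\HH_\AA=\HH_\AA$ for all $g\in\OO(d)$;
\item[(b)] $\HH_\AA$ coincides, as a set, with the RKHS of a zonal kernel;
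\item[(c)] $\HH_\AA=H^{\tau-m}(\Sph)$;
\item[(d)] $\AA$ has no characteristic plane.
\end{itemize}
A scalar operator of order $m\leq s-1$ with these properties exists if and only if $m$ is even or $m\geq2d-3$.
\end{corollary}

For orders one and two we can list all the classes. Suppose that the principal part of a scalar second order operator has $n_+$ positive and $n_-$ negative eigenvalues. We call the operator \textbf{classical} if $\max(n_+,n_-)\geq d-1$. This means that, up to sign and a linear change of variables, its principal part is that of the Laplace, heat or wave operator, with time counted among the $d$ variables.

\begin{corollary}\label{C:two}
Let $\AA$ and $\BB$ be scalar operators of the same order $m$.
\begin{itemize}
\item[(i)] If $m=1$, then $\HH_\AA=\HH_\BB$ if and only if $d=2$ or the principal parts are proportional.
\item[(ii)] If $m=2$, then $\HH_\AA=\HH_\BB$ if and only if both operators are classical or they have the same characteristic cone. Moreover, $\HH_\AA=H^{\tau-2}(\Gamma)$ if and only if $\AA$ is classical.
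\end{itemize}
\end{corollary}

\begin{remark}
From order three on, the RKHS can also detect lower order terms. For $d=3$, the operators $\partial_1^3$ and $\partial_1^3+\partial_2^2$ have tube weights of sizes $\varrho^{3/2}$ and $\varrho^2$ at $(\omega,\xi)=(e_3,\varrho e_2)$ as $\varrho\to\infty$. Hence their RKHSs differ.
\end{remark}

The explicit formulas in \cite{JWsym} concern two-layer networks whose biases are trainable but initialized to zero. Let $\HH^0_\AA$ be the RKHS on $\Sph$ for that initialization, again with $\gamma>0$. This space sees the whole characteristic cone.

\begin{proposition}\label{P:zero}
Let $\AA=p(\partial)$ and $\BB=q(\partial)$ be scalar operators, with $p$ and $q$ homogeneous of the same degree $m\geq1$. If $\HH^0_\AA\subset\HH^0_\BB$, then $|p|\lesssim|q|$ on $\R^d$. Moreover, $\HH^0_\AA$ is invariant under $\OO(d)$ if and only if $\AA$ is elliptic.
\end{proposition}

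Thus the Laplace and wave operators have the same RKHS when the biases are initialized at random, and different ones when the biases are initialized to zero.

\section{Conclusion}

We have classified the RKHSs of the operator-fixed DNTKs of RePU networks with Gaussian biases, for constant coefficient operators on positively curved hypersurfaces. The tube weight, up to bounded factors, is a complete invariant. It determines the Sobolev embeddings of the RKHS, and shows that the characteristic planes are the only obstruction to its invariance under the orthogonal group.

Several cases remain open. Tr\`eves' inequality requires constant coefficients, and our use of it requires a definite second fundamental form, so variable coefficients and saddle-shaped boundaries need other tools. For zero-bias initialization, Proposition \ref{P:zero} gives only a necessary condition for inclusion. Finally, for smooth activations the Sobolev weight in \eqref{E:sob} must be replaced by a rapidly decaying one, and we do not know which sets then replace the tubes.

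\appendix

\section{Proofs in Section \ref{S:main}}

We use the trace theorem in the following form \cite[Chapter 1]{LionsMagenes}. Let $\partial_n$ denote differentiation along the normal lines of $\Gamma$. If $a>m+\frac12$, then the map
\begin{equation}\label{E:trace}
H^a(\R^d)\to\prod_{j=0}^mH^{a-j-1/2}(\Gamma),\qquad f\mapsto(\partial_n^jf|_\Gamma)_{j=0}^m,
\end{equation}
is bounded and has a bounded right inverse. By duality, the case $m=0$ gives
\begin{equation}\label{E:dualtrace}
\|h\|_{H^{-t}(\Gamma)}\asymp\|h\,\d S\|_{-t-1/2},\qquad t>0 .
\end{equation}

\subsection{Proof of Theorem \ref{T:layer}}

In Lemmas \ref{L:Treves}--\ref{L:plate}, the constants may depend on the degree of $Q$, but not on its coefficients. It suffices to prove these lemmas for scalar $Q$. The first one is Tr\`eves' inequality \cite{Treves,Malgrange}, and we recall its short proof.

\begin{lemma}\label{L:Treves}
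Let $\varphi(y)=\sum_jt_j(y_j-c_j)^2$ with $t_j>0$, and let $\deg Q\leq m$. Then for all $\alpha$ and all $u\in C_c^\infty(\R^d)$,
\[
(2t)^\alpha\int|Q^{(\alpha)}(D)u|^2e^\varphi\,\d y\leq m!\int|Q(D)u|^2e^\varphi\,\d y .
\]
\end{lemma}

\begin{proof}
Put $w=e^{\varphi/2}u$ and $B_j=e^{\varphi/2}D_je^{-\varphi/2}=D_j+\mathrm{i}t_j(y_j-c_j)$. The $B_j$ commute, and $[B_j^*,B_k]=2t_j\delta_{jk}$. Let $\overline Q$ be the polynomial with conjugate coefficients. The commutation relations give
\[
\overline Q(B^*)Q(B)=\sum_\beta\frac{(2t)^\beta}{\beta!}Q^{(\beta)}(B)\overline Q{}^{(\beta)}(B^*),
\qquad\text{so}\qquad
\|Q(B)w\|^2=\sum_\beta\frac{(2t)^\beta}{\beta!}\|\overline Q{}^{(\beta)}(B^*)w\|^2 .
\]
Apply the last identity also to $Q^{(\alpha)}$, and compare the terms using $(\alpha+\beta)!/\beta!\leq m!$ for $|\alpha+\beta|\leq m$.
\end{proof}

For $\lambda\geq1$, let $N_\lambda=\{y:\operatorname{dist}(y,\Gamma)<1/\lambda\}$. Fix $\chi\in C_c^\infty(\R^d)$ with $\sum_{j\in\mathbb{Z}^d}\chi(\cdot-j)=1$. The \emph{partition at scale} $\delta$ consists of the functions $\chi_j(y)=\chi(y/\delta-j)$. Their supports have bounded overlap, so the Leibniz rule $Q(D)(\chi_ju)=\sum_\alpha(D^\alpha\chi_j)\,Q^{(\alpha)}(D)u/\alpha!$ yields
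\begin{equation}\label{E:Leibniz}
\sum_j\|Q(D)(\chi_ju)\|^2\lesssim\sum_\alpha\delta^{-2|\alpha|}\|Q^{(\alpha)}(D)u\|^2 .
\end{equation}
The next lemma is the only place where the positivity of the curvatures is used.

\begin{lemma}\label{L:shell}
For $\lambda\geq1$ and $u\in C_c^\infty(N_\lambda)$,
\[
E(u):=\sum_\alpha\lambda^{|\alpha|}\|Q^{(\alpha)}(D)u\|^2\lesssim\|Q(D)u\|^2 .
\]
\end{lemma}

\begin{proof}
For bounded $\lambda$, this follows from Lemma \ref{L:Treves} with $\varphi=|y|^2$. Let $\lambda$ be large, and take the partition at scale $\lambda^{-1/3}$. Each nonzero piece $\chi_ju$ is supported in $N_\lambda$, within distance $O(\lambda^{-1/3})$ of a point $x\in\Gamma$. Choose orthonormal coordinates centered at $x$, in which $\Gamma$ is given near $x$ by
\[
2y_d+\sum_{i<d}\varkappa_iy_i^2=O(|y'|^3).
\]
The principal curvatures $\varkappa_i$ are bounded above and below by positive constants, uniformly in $x$. The function
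\[
\varphi_0(y)=\sum_{i<d}\varkappa_iy_i^2+(y_d+1)^2
\]
equals $1+O(|y'|^3)$ on $\Gamma$ near $x$, and therefore equals $1+O(1/\lambda)$ on the support of $\chi_ju$. Thus $e^{\lambda\varphi_0}\asymp e^\lambda$ there. A rotation of the coordinates changes $E$ by a bounded factor, so Lemma \ref{L:Treves} with $\varphi=\lambda\varphi_0$ gives $E(\chi_ju)\lesssim\|Q(D)(\chi_ju)\|^2$. By the bounded overlap and \eqref{E:Leibniz},
\[
E(u)\lesssim\sum_jE(\chi_ju)\lesssim\sum_\alpha\lambda^{2|\alpha|/3}\|Q^{(\alpha)}(D)u\|^2\leq\|Q(D)u\|^2+\lambda^{-1/3}E(u).
\]
For large $\lambda$, the last term can be absorbed.
\end{proof}

Now take the partition at scale $\lambda^{-1/2}$, and keep the indices $j$ for which $\operatorname{supp}\chi_j$ meets $N_\lambda$. For each of them, choose $x_j\in\Gamma$ within distance $1/\lambda$ of $\operatorname{supp}\chi_j$, and let $\omega_j$ be the unit normal at $x_j$.

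\begin{lemma}\label{L:plate}
For $\lambda\geq1$ and $u\in C_c^\infty(N_\lambda)$,
\[
\sum_j\int[Q]_{\omega_j,\lambda}(\xi)^2\,|\widehat{\chi_ju}(\xi)|^2\,\d\xi\lesssim\|Q(D)u\|^2 .
\]
\end{lemma}

\begin{proof}
Use orthonormal coordinates centered at $x_j$ with $\omega_j=e_d$. Since $|y_d|\lesssim|y|^2$ on $\Gamma$, the function $\chi_ju$ is supported in a plate $|y'|\lesssim\lambda^{-1/2}$, $|y_d|\lesssim\lambda^{-1}$. On this plate, $\varphi=\lambda|y'|^2+\lambda^2y_d^2$ is bounded. Lemma \ref{L:Treves} gives
\[
\lambda^{|\alpha'|+2\alpha_d}\|Q^{(\alpha)}(D)(\chi_ju)\|^2\lesssim\|Q(D)(\chi_ju)\|^2 .
\]
By \eqref{E:poly} and Plancherel's theorem, the $j$th integral is $\lesssim\|Q(D)(\chi_ju)\|^2$. By \eqref{E:Leibniz}, the sum over $j$ is $\lesssim E(u)$, and Lemma \ref{L:shell} applies.
\end{proof}

Condition \eqref{E:tube} says nothing directly about long tubes that pass close to the origin. To dispose of them, we show that $P(D)\mu$ is controlled by its tangential derivatives. Let $Y_k$ be the tangential projection of the constant vector field $e_k$ on $\Gamma$, so that $\sum_{k=1}^dY_k^2$ is the Laplace--Beltrami operator $\Delta_\Gamma$. Using normal coordinates, extend $Y_k$ to a smooth compactly supported vector field $X_k$ on $\R^d$ that commutes with $\partial_n$ near $\Gamma$.

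\begin{lemma}\label{L:tang}
Let $a>\deg P+\frac12$ and $v=P(D)(h\,\d S)$ with $h\in L^2(\Gamma)$. Then
\[
\|v\|_{-a}\lesssim\|v\|_{-a-1}+\sum_{k=1}^d\|X_kv\|_{-a-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $P$ is scalar. Let $m=\deg P$ and $f\in H^a(\R^d)$. The pairing $v(f)=\int_\Gamma h\,P(-D)f\,\d S$ depends only on the traces $F_j=\partial_n^jf|_\Gamma$ with $j\leq m$. Put $G_j=(1-\Delta_\Gamma)^{-1}F_j$. By the right inverse of \eqref{E:trace}, with $a+1$ in place of $a$, there are $f_0,\ldots,f_d$ with $\|f_k\|_{a+1}\lesssim\|f\|_a$ and
\[
\partial_n^jf_0|_\Gamma=G_j,\qquad \partial_n^jf_k|_\Gamma=Y_kG_j\qquad(j\leq m,\ 1\leq k\leq d).
\]
Then $f_0-\sum_kX_kf_k$ has the traces $F_j$. Hence
\[
v(f)=v(f_0)+\sum_{k=1}^d\big(X_kv+(\operatorname{div}X_k)v\big)(f_k),
\]
and the assertion follows by duality.
\end{proof}

Finally, we express negative Sobolev norms through mollifiers, in the manner of \cite[Section 2.4]{Hor63}. If $t>0$ and $|F(\xi)|\lesssim\jb{\xi}^{-N}$ with $N>t$, then
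\begin{equation}\label{E:moll}
\int_1^\infty\lambda^{-2t}\|F(D/\lambda)w\|^2\,\frac{\d\lambda}{\lambda}\lesssim\|w\|_{-t}^2 .
\end{equation}
The reverse inequality also holds if $F$ is continuous and $F(0)\neq0$. Both follow from Plancherel's theorem by integrating first in $\lambda$. We write $\phi_\lambda(y)=\lambda^d\phi(\lambda y)$.

\begin{proof}[Proof of Theorem \ref{T:layer}]
In Steps 1--3 we assume \eqref{E:tube} and prove \eqref{E:layer}. Let $0<\eps<1$. Implicit constants do not depend on $\eps$.

\smallskip\noindent\underline{Step 1. A pointwise estimate.}
Let $\omega\in\Sph$, $\lambda\geq1$ and $\xi\in\R^d$. Let $\xi^\perp$ be the projection of $\xi$ on $\omega^\perp$, and put $\lambda'=\jb{\xi^\perp}$ and $\Lambda=\jb{\xi/\lambda}$. Both $|\xi|$ and $\lambda'$ are at most $\lambda\Lambda$. If $|\xi^\perp|\geq\eps\lambda$, then
\[
\xi\in\xi^\perp+\eps^{-1}\Lambda Z_{\lambda'}(\omega)\qquad\text{and}\qquad
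\xi^\perp+Z_{\lambda'}(\omega)\subset\xi+2\Lambda Z_\lambda(\omega).
\]
In this case \eqref{E:poly} and \eqref{E:tube} give
\begin{align*}
|P(\xi)|\leq C_\eps\Lambda^{\deg P}W_P(\omega,\xi^\perp)
&\leq C_\eps\Lambda^{\deg P}(\lambda')^{a-b}W_Q(\omega,\xi^\perp)\\
&\leq C_\eps\Lambda^{\deg P+\deg Q+|a-b|}\lambda^{a-b}[Q]_{\omega,\lambda}(\xi).
\end{align*}
Fix an integer $M$ with $2M\geq\deg P+\deg Q+|a-b|+1$. The function $\Lambda^{2M}$ is a polynomial in $\xi$, and it varies by a bounded factor on each translate of $Z_\lambda(\omega)$. Including the case $|\xi^\perp|<\eps\lambda$, we obtain for all $\xi\in\R^d$,
\begin{equation}\label{E:point}
\big(|\xi^\perp|+\lambda^{-1/2}|\xi|\big)|P(\xi)|
\lesssim(\eps\lambda+\lambda^{1/2})[\Lambda^{2M}P]_{\omega,\lambda}(\xi)
+C_\eps\lambda^{1+a-b}[\Lambda^{2M}Q]_{\omega,\lambda}(\xi).
\end{equation}

\smallskip\noindent\underline{Step 2. The estimate at one scale.}
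Fix $\phi\in C_c^\infty(\{|y|<1\})$ with $\int\phi=1$, and let $\psi=(1-\Delta)^M\phi$. Put $v=P(D)\mu$ and $u=\phi_\lambda*\mu\in C_c^\infty(N_\lambda)$. Let $X=c(y)^\top\nabla$ be one of the fields $X_k$. We have $\phi_\lambda*v=\sum_jw_j$ with $w_j=P(D)(\chi_ju)$, and the supports of the $w_j$ have bounded overlap. Since $c(x_j)\perp\omega_j$, and $|c(y)-c(x_j)|\lesssim\lambda^{-1/2}$ on the support of $w_j$,
\[
\|Xw_j\|\lesssim\big\|\big(|\xi^\perp|+\lambda^{-1/2}|\xi|\big)P(\xi)\,\widehat{\chi_ju}(\xi)\big\|,
\]
where $\xi^\perp$ is taken with respect to $\omega_j$. We insert \eqref{E:point}, sum the squares over $j$, and apply Lemma \ref{L:plate} to the polynomials $\Lambda^{2M}P$ and $\Lambda^{2M}Q$. As $(1-\lambda^{-2}\Delta)^M\phi_\lambda=\psi_\lambda$, the result is
\begin{equation}\label{E:scale}
\|X(\phi_\lambda*v)\|\lesssim(\eps\lambda+\lambda^{1/2})\|\psi_\lambda*v\|+C_\eps\lambda^{1+a-b}\|\psi_\lambda*Q(D)\mu\| .
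\end{equation}

\smallskip\noindent\underline{Step 3. Summation over the scales.}
The Fourier transform of $X(\phi_\lambda*v)-\phi_\lambda*Xv$ is a constant multiple of
\[
\int\hat c(\xi-\eta)^\top\eta\,\big(\hat\phi(\eta/\lambda)-\hat\phi(\xi/\lambda)\big)\,\hat v(\eta)\,\d\eta .
\]
By the mean value theorem, $|\hat\phi(\eta/\lambda)-\hat\phi(\xi/\lambda)|\lesssim\lambda^{-1}\jb{\xi-\eta}^{N+2}\jb{\eta/\lambda}^{-N-1}$ for any $N$. Since $\hat c$ decays rapidly, Young's inequality gives
\[
\|X(\phi_\lambda*v)-\phi_\lambda*Xv\|\lesssim\|\jb{D/\lambda}^{-N}v\| .
\]
Take $N>a+1$. We combine this with \eqref{E:scale}, multiply by $\lambda^{-a-1}$, and take the norm in $L^2([1,\infty),\d\lambda/\lambda)$. By \eqref{E:moll} and its reverse,
\[
\|Xv\|_{-a-1}\lesssim\eps\|v\|_{-a}+\|v\|_{-a-1/2}+C_\eps\|Q(D)\mu\|_{-b}.
\]
By Lemma \ref{L:tang}, the same bound holds for $\|v\|_{-a}$. Splitting the frequencies at $|\xi|=\eps^{-2}$ gives
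\[
\|v\|_{-a-1/2}\leq\eps\|v\|_{-a}+C_\eps\|\mu\|_{-b}.
\]
Some derivative of $Q$ is a nonzero constant, so Lemma \ref{L:shell} gives $\|\phi_\lambda*\mu\|\lesssim\|\phi_\lambda*Q(D)\mu\|$, and hence $\|\mu\|_{-b}\lesssim\|Q(D)\mu\|_{-b}$. Altogether,
\[
\|v\|_{-a}\lesssim\eps\|v\|_{-a}+C_\eps\|Q(D)\mu\|_{-b}.
\]
Since $\|v\|_{-a}$ is finite, a small $\eps$ yields \eqref{E:layer}.

\smallskip\noindent\underline{Step 4. Necessity.}
Assume \eqref{E:layer}. Let $\xi_0\perp\omega$ and $\lambda=\jb{\xi_0}$. Choose a point of $\Gamma$ with normal $\omega$, and orthonormal coordinates centered there with $\omega=e_d$. Near this point, $\Gamma$ is a graph $y_d=G(y')$ over a ball $|y'|\leq\delta$, with $G(0)=0$ and $\nabla G(0)=0$. The radius $\delta$ and the bounds on the derivatives of $G$ can be chosen independently of $\omega$. Thus the functions $G_\lambda(z)=\lambda G(\lambda^{-1/2}z)$ are uniformly bounded on $|z|\leq\delta$, together with each of their derivatives. Fix $0\leq\theta\in C_c^\infty(\{|z|<\delta\})$ with $\int\theta=1$, and define $\mu=h\,\d S$ by
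\[
\mu(f)=\lambda^{(d-1)/2}\int f(y',G(y'))\,e^{\mathrm{i}\xi_0^\top y'}\theta(\lambda^{1/2}y')\,\d y' .
\]
In the variables $\xi=(\xi_0+\lambda^{1/2}\zeta',\lambda\zeta_d)$, we have
\[
|\hat\mu(\xi)|=I(\zeta):=\Big|\int\theta(z)e^{-\mathrm{i}z^\top\zeta'-\mathrm{i}\zeta_dG_\lambda(z)}\,\d z\Big| .
\]
We have $I\geq\frac12$ on a fixed ball around $\zeta=0$. By the equivalence of norms on polynomials,
\begin{equation}\label{E:low}
\int|P(\xi)|^2\jb{\xi}^{-2a}I(\zeta)^2\,\d\zeta\gtrsim\lambda^{-2a}W_P(\omega,\xi_0)^2 .
\end{equation}
For the upper bound, let $m=\deg Q$. Then $|Q(\xi)|\lesssim\jb{\zeta}^mW_Q(\omega,\xi_0)$ by \eqref{E:poly}. Plancherel's theorem in $\zeta'$ gives
\[
\int\jb{\zeta}^{2k}I(\zeta)^2\,\d\zeta'\lesssim\jb{\zeta_d}^{2k},\qquad k=0,1,2,\ldots.
\]
On the set where $|\zeta'|\leq\lambda^{1/2}/4$ or $|\zeta_d|\geq1$, we have $\jb{\xi}\gtrsim\lambda\jb{\zeta_d}$. There we take $k=m$, and use that $\jb{\zeta_d}^{2m-2b}$ is integrable. On the complement, $|\zeta_d|<1$ and $\jb{\xi}^{-2b}\leq1\lesssim\lambda^{-2b}\jb{\zeta}^{4b}$. There we take $k\geq m+2b$. Together,
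\begin{equation}\label{E:up}
\int|Q(\xi)|^2\jb{\xi}^{-2b}I(\zeta)^2\,\d\zeta\lesssim\lambda^{-2b}W_Q(\omega,\xi_0)^2 .
\end{equation}
Up to the same Jacobian, the left sides of \eqref{E:low} and \eqref{E:up} are the squares of the two sides of \eqref{E:layer}. This proves \eqref{E:tube}.
\end{proof}

\subsection{Proof of Proposition \ref{P:sob}}

We first describe the singularity of $\Theta^{(L)}$ on the diagonal. Regard kernels as functions of $x$ and $z=y-x$. For $n\geq0$, let $\cS^n$ be the class of functions that are smooth for $z\neq0$ and satisfy
\[
|\partial_x^\alpha\partial_z^\beta F(x,z)|\lesssim|z|^{n-|\beta|}
\]
on bounded sets, for all $\alpha$ and $\beta$. Then $C^\infty\subset\cS^0$ and $\cS^n\cS^{n'}\subset\cS^{n+n'}$. Hence the classes $\cC^n=C^\infty+\cS^n$ are algebras, and they decrease as $n$ increases.

\begin{lemma}\label{L:sing}
For $L\geq2$, we have $\Theta^{(L)}\in\cC^{2s-1}$.
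\end{lemma}

\begin{proof}
Let $k_j(\rho)=\E[U_+^jV_+^j]$ for standard Gaussian variables $U,V$ with correlation $\rho$. These are the arc-cosine kernels \cite{ChoSaul}. We have $k_0(\rho)=(\pi-\arccos\rho)/(2\pi)$, and $k_j'=j^2k_{j-1}$ by Gaussian integration by parts. The function $(1-\rho)^{-1/2}\arccos\rho$ is smooth on $(-1,1]$. Repeated integration from $\rho=1$ therefore gives
\begin{equation}\label{E:arccos}
k_j(\rho)=A_j(\rho)+(1-\rho)^{j+1/2}B_j(\rho),
\end{equation}
with $A_j$ a polynomial and $B_j$ smooth on $(-1,1]$. Put
\[
\varsigma_\ell(x)=\Sigma^{(\ell)}(x,x)^{1/2},\qquad
\rho_\ell(x,y)=\frac{\Sigma^{(\ell)}(x,y)}{\varsigma_\ell(x)\varsigma_\ell(y)} .
\]
Then
\begin{equation}\label{E:rec2}
\Sigma^{(\ell+1)}=\big(\varsigma_\ell(x)\varsigma_\ell(y)\big)^sk_s(\rho_\ell)+\gamma^2,\qquad
\dot\Sigma^{(\ell+1)}=s^2\big(\varsigma_\ell(x)\varsigma_\ell(y)\big)^{s-1}k_{s-1}(\rho_\ell).
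\end{equation}
In particular, all these kernels are continuous, and $\varsigma_{\ell+1}^2=k_s(1)\varsigma_\ell^{2s}+\gamma^2$, so each $\varsigma_\ell$ is smooth and positive. We prove by induction that
\begin{equation}\label{E:ind}
\rho_\ell\in\cC^{2s+1},\qquad \rho_\ell>-1,\qquad 1-\rho_\ell\gtrsim|z|^2\ \text{ on bounded sets}.
\end{equation}
This holds for $\ell=1$, since $\rho_1$ is the cosine of the angle between $(x,\gamma)$ and $(y,\gamma)$.

Assume \eqref{E:ind}. The function $1-\rho_\ell\in\cC^3$ is nonnegative and vanishes at $z=0$. So its smooth part vanishes to second order there, and $1-\rho_\ell\in\cS^2$. The chain rule and \eqref{E:ind} give $(1-\rho_\ell)^{j+1/2}\in\cS^{2j+1}$ and $B_j(\rho_\ell)\in\cS^0$. By \eqref{E:arccos}, $k_j(\rho_\ell)\in\cC^{2j+1}$ for $j\leq s$. Hence
\[
\Sigma^{(\ell+1)},\ \rho_{\ell+1}\in\cC^{2s+1},\qquad \dot\Sigma^{(\ell+1)}\in\cC^{2s-1},\qquad \rho_{\ell+1}>0 .
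\]
By the Cauchy--Schwarz inequality, $\varsigma_{\ell+1}(x)\varsigma_{\ell+1}(y)\geq(\varsigma_\ell(x)\varsigma_\ell(y))^sk_s(1)+\gamma^2$. Therefore, on bounded sets,
\[
1-\rho_{\ell+1}\gtrsim k_s(1)-k_s(\rho_\ell)\gtrsim1-\rho_\ell,
\]
because $k_s'$ is continuous and positive on $(-1,1]$. This proves \eqref{E:ind} for all $\ell$. The lemma now follows from \eqref{E:rec}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sob}]
Lemma \ref{L:sing} shows that $\Theta^{(L)}\in C^{2s-2}$. We may assume that $B=\{|x|<R\}$.

\smallskip\noindent\underline{Step 1. The upper bound.}
Multiply $\Theta^{(L)}$ by a smooth cutoff equal to one on $B\times B$. The product $F(x,z)$ is the sum of a test function and a compactly supported element of $\cS^{2s-1}$. Split the latter by a smooth dyadic partition into pieces with $|z|\asymp2^{-j}$. Since $2s-1+d=2r$, integration by parts bounds the Fourier transform of the $j$th piece by $C_N2^{-2rj}\jb{\eta}^{-N}\jb{2^{-j}\zeta}^{-N}$. Summing over $j$, we get $|\hat F(\eta,\zeta)|\lesssim\jb{\eta}^{-N}\jb{\zeta}^{-2r}$ for every $N$. Hence the left side of \eqref{E:sob} is bounded by a multiple of
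\[
\iint\jb{\xi-\zeta}^{-N}\jb{\zeta}^{-2r}|\hat\nu(\xi)||\hat\nu(\zeta)|\,\d\xi\,\d\zeta
\lesssim\iint\jb{\xi-\zeta}^{r-N}\frac{|\hat\nu(\xi)|}{\jb{\xi}^{r}}\frac{|\hat\nu(\zeta)|}{\jb{\zeta}^{r}}\,\d\xi\,\d\zeta
\lesssim\|\nu\|_{-r}^2 .
\]

\smallskip\noindent\underline{Step 2. The lower bound.}
Write $K\succeq K'$ if the kernel $K-K'$ is positive semidefinite. Since a covariance is positive semidefinite,
\[
\dot\Sigma^{(\ell+1)}(x,y)\succeq\E[\sigma'(f(x))]\,\E[\sigma'(f(y))]=c\,\varsigma_\ell(x)^{s-1}\varsigma_\ell(y)^{s-1},\qquad c>0 .
\]
By \eqref{E:rec} and the Schur product theorem, $\Theta^{(2)}\succeq\gamma^2\dot\Sigma^{(2)}$, and then $\Theta^{(L)}\succeq e(x)e(y)\dot\Sigma^{(2)}$ for a smooth positive function $e$. Since $\|e\nu\|_{-r}\asymp\|\nu\|_{-r}$ on $C_c^\infty(B)$, it suffices to treat
\[
\dot\Sigma^{(2)}(x,y)=s^2\,\E_{u,v}\big[(u^\top x+\gamma v)_+^{s-1}(u^\top y+\gamma v)_+^{s-1}\big],
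\]
where $(u,v)$ is standard Gaussian in $\R^{d+1}$. In the variables $\omega=u/|u|$ and $t=-\gamma v/|u|$, its quadratic form is a positive multiple of
\begin{equation}\label{E:ridge}
\int_{\Sph}\int_\R|F_\omega(t)|^2\jb{t/\gamma}^{-2r}\,\d t\,\d\omega,\qquad
F_\omega(t)=\int(\omega^\top x-t)_+^{s-1}\nu(x)\,\d x .
\end{equation}
Up to a nonzero constant, $F_\omega^{(s)}$ is the Radon transform of $\nu$ in the direction $\omega$. So it is supported in $[-R,R]$, and its Fourier transform is a constant multiple of $\varrho\mapsto\hat\nu(\varrho\omega)$. Inserting a cutoff and integrating by parts, we get $\|F^{(s)}_\omega\|_{H^{-s}(\R)}\lesssim\|F_\omega\|_{L^2(-R-1,R+1)}$. Thus \eqref{E:ridge} is at least a positive multiple of
\[
\int_{\Sph}\int_0^\infty|\hat\nu(\varrho\omega)|^2\jb{\varrho}^{-2s}\,\d\varrho\,\d\omega
=\int|\hat\nu(\xi)|^2\jb{\xi}^{-2s}|\xi|^{1-d}\,\d\xi\gtrsim\|\nu\|_{-r}^2 .
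\]

\smallskip\noindent\underline{Step 3. Proof of \eqref{E:form}.}
We may assume that $\AA$ is scalar. Apply \eqref{E:sob} to $\nu=\phi_\lambda*P(-D)(h\,\d S)$, and let $\lambda\to\infty$. Since $\AA_x\AA_y\Theta^{(L)}$ is continuous, the left side tends to $\jb{T^{(L)}_\AA h,h}$. Since $r>\deg P+\frac12$, the right side tends to $\|P(-D)(h\,\d S)\|_{-r}^2$. Finally, $|P(-\xi)|=|P(\xi)|$, because $\AA$ has real coefficients.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Let $\AA=P(D)$ and $\BB=Q(D)$. By \eqref{E:Douglas} and \eqref{E:form}, the inclusion in (i) is equivalent to \eqref{E:layer} with $a=b=r$. Theorem \ref{T:layer} gives (i). The space $H^t(\Gamma)$ is the range of the square root of $(1-\Delta_\Gamma)^{-t}$, and by \eqref{E:dualtrace} the quadratic form of this operator is comparable to $\|h\,\d S\|^2_{-t-1/2}$. Thus (ii) follows from Theorem \ref{T:layer}, with one polynomial equal to $1$ and the corresponding index equal to $t+\frac12$. \qed

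\section{Proofs in Section \ref{S:impl}}

\subsection{Proof of Corollary \ref{C:gain}}

We first compute the growth of the tube weight.

\begin{lemma}\label{L:growth}
Let $\AA=P(D)$ have order $m$.
\begin{itemize}
\item[(i)] $\jb{\xi}^{m-\kappa(\AA)/2}\lesssim W_\AA(\omega,\xi)\lesssim\jb{\xi}^m$.
\item[(ii)] Let $\omega,e$ be an orthonormal basis of a plane $\Pi$, and let $k=\kappa(\AA,\Pi)$. Then, as $\varrho\to\infty$ and with constants depending on $\omega$ and $e$,
\[
\varrho^{m-k/2}\lesssim W_\AA(\omega,\varrho e)\lesssim\varrho^{m-k/2}+\varrho^{m-1}.
\]
The term $\varrho^{m-1}$ can be omitted if $\AA$ is homogeneous.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega,e$ be orthonormal, $\xi=\varrho e$ and $\lambda=\jb{\xi}$. For $|t|\leq\frac12$, the tube $\xi+Z_\lambda(\omega)$ contains the ball of radius $\lambda^{1/2}/2$ centered at $\varrho(e+t\omega)$. Hence
\[
W_\AA(\omega,\xi)\gtrsim\lambda^{|\alpha|/2}|P^{(\alpha)}(\varrho(e+t\omega))|\qquad\text{for all }\alpha .
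\]
Taking $|\alpha|=m$ gives $W_\AA\gtrsim1$. For $\varrho\geq1$ and any integer $0\leq k\leq m$, taking $|\alpha|\leq k$ gives
\[
W_\AA(\omega,\varrho e)\gtrsim\varrho^{m-k/2}\big(M_k(\omega,e)-C\varrho^{-1}\big),\qquad
M_k(\omega,e)=\max_{|\alpha|\leq k,\ |t|\leq1/2}|P_m^{(\alpha)}(e+t\omega)| .
\]
A homogeneous polynomial that vanishes on the segment $\{e+t\omega:|t|\leq\frac12\}$ vanishes on $\Pi=\operatorname{span}(\omega,e)$. So $M_k(\omega,e)>0$ whenever $k\geq\kappa(\AA,\Pi)$, which proves the lower bound in (ii). For $k=\kappa(\AA)$, the continuous function $M_k$ is positive on the compact set of orthonormal pairs. This proves the lower bound in (i).

Every point of the tube has the form $\zeta+\eta$, with $\zeta\in\Pi$, $|\zeta|\leq2\lambda$ and $|\eta|\leq\lambda^{1/2}$. The upper bound in (i) follows. With $k=\kappa(\AA,\Pi)$, Taylor's formula at $\zeta$ gives
\[
|P_m(\zeta+\eta)|\lesssim\sum_{j=k}^m\lambda^{m-j}\lambda^{j/2}\lesssim\lambda^{m-k/2},
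\]
and $P-P_m=O(\lambda^{m-1})$ on the tube. This proves the upper bound in (ii).
\end{proof}

Since $\tau-m\geq d/2>0$, the inclusions in Corollary \ref{C:gain}(i) follow from Theorem \ref{T:main}(ii) and Lemma \ref{L:growth}(i). As $P_m\neq0$, some plane is not characteristic. On such a plane $W_\AA(\omega,\varrho e)\asymp\varrho^m$, so the index $\tau-m$ is optimal. If $\AA$ is homogeneous or $\kappa\leq2$, then $W_\AA(\omega,\varrho e)\asymp\varrho^{m-\kappa/2}$ on a plane of multiplicity $\kappa$. So the index $\tau-m+\kappa/2$ is optimal as well.

For part (ii), Theorem \ref{T:main}(i) gives $W_\BB(\omega,\varrho e)\gtrsim\varrho^m$ on every plane that is not characteristic for $\AA$. By Lemma \ref{L:growth}, the order of $\BB$ is at least $m$, and if it equals $m$, then such a plane is not characteristic for $\BB$. \qed

\subsection{Proof of Corollary \ref{C:sym}}

Corollary \ref{C:gain} shows that (d) implies (c). Since $\tau-m>(d-1)/2$, the space $H^{\tau-m}(\Sph)$ is the RKHS of the zonal kernel of $(1-\Delta_{\Sph})^{m-\tau}$. So (c) implies (b), which clearly implies (a). Assume (a). By \cite[Proposition 3]{JWsym}, we have $\HH_{g\cdot\AA}=g\cdot\HH_\AA$, where $g\cdot\AA=P(g^{-1}D)$. Hence, by Corollary \ref{C:gain}(ii), the set of characteristic planes of $\AA$ is invariant under $\OO(d)$. The group acts transitively on planes, and not every plane is characteristic. So this set is empty, which is (d).

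It remains to decide when a real form of degree $m$ can vanish on no plane. This is known (cf.\ \cite{DebarreManivel}), and we recall the argument. For even $m$, take $|\xi|^m$. In general, vanishing on a given plane imposes $m+1$ independent linear conditions, and the Grassmannian of planes has dimension $2(d-2)$. So for $m\geq2d-3$, a generic form vanishes on no plane.

Now let $m\leq2d-5$ be odd, and let $U$ be the tautological bundle on the Grassmannian. A form of degree $m$ defines a section of $\operatorname{Sym}^mU^*$. By the splitting principle, with formal roots $x_1,x_2$, the top Stiefel--Whitney class of this bundle is
\[
\prod_{i=0}^m\big(ix_1+(m-i)x_2\big)=(x_1x_2)^{(m+1)/2}=w_2(U)^{(m+1)/2}\pmod 2 .
\]
We have $w_2(U)^{d-2}\neq0$, because $d-2$ independent linear forms vanish together on exactly one plane, and do so transversally. Since $(m+1)/2\leq d-2$, the top class is nonzero, and the section has a zero. \qed

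\subsection{Proof of Corollary \ref{C:two}}

Let $\AA=P(D)$ and $\BB=Q(D)$. For $m\leq2$, the lower order terms are $O(\jb{\xi}^{m/2})$ on the tubes. By Lemma \ref{L:growth}(i), both $W_P$ and $W_{P_m}$ are $\gtrsim\jb{\xi}^{m/2}$. Hence $W_P\asymp W_{P_m}$, and likewise for $Q$. By Theorem \ref{T:main},
\begin{equation}\label{E:princ}
|P_m|\asymp|Q_m|\quad\Longrightarrow\quad\HH_\AA=\HH_\BB .
\end{equation}

Let $m=1$. For $d=2$ there are no characteristic planes, so both spaces equal $H^{\tau-1}(\Gamma)$. For $d\geq3$, the characteristic cone is a hyperplane, and is the union of the characteristic planes. Thus (i) follows from Corollary \ref{C:gain}(ii) and \eqref{E:princ}.

Let $m=2$. By Witt's theorem, all maximal subspaces on which $P_2$ vanishes have dimension $d-\max(n_+,n_-)$. So a classical operator has no characteristic plane, and its RKHS is $H^{\tau-2}(\Gamma)$. For any other operator, the characteristic cone is the union of a nonempty set of characteristic planes. By Corollary \ref{C:gain}(ii), its RKHS differs from that of the classical operators, and determines the cone.

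Conversely, suppose that $P_2$ and $Q_2$ have the same zero set. If this set is a linear subspace, then both forms are semidefinite with the same kernel, and $|P_2|\asymp|Q_2|$. Otherwise both are indefinite, and indefinite quadratic forms with the same zero set are proportional. In either case \eqref{E:princ} applies. \qed

\subsection{Proof of Proposition \ref{P:zero}}

For an operator without a zeroth order term, the kernel of \cite{JWsym} with zero-bias initialization is
\[
\E_u\Big[\AA\sigma(u^\top x)\,\AA\sigma(u^\top y)+\nabla_u\AA\sigma(u^\top x)^\top\,\nabla_u\AA\sigma(u^\top y)+\gamma^2\AA\sigma'(u^\top x)\,\AA\sigma'(u^\top y)\Big],
\]
where $u$ is standard Gaussian in $\R^d$. Let $k=s-m\geq1$ and $C_jh(u)=\int_{\Sph}(u^\top x)_+^jh(x)\,\d S(x)$. Since $\AA\sigma(u^\top x)=\frac{s!}{k!}\,p(u)(u^\top x)_+^k$, the quadratic form of this kernel is a positive multiple of
\begin{equation}\label{E:zero}
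\E_u\Big[|p\,C_kh|^2+|\nabla(p\,C_kh)|^2+\gamma^2k^2|p\,C_{k-1}h|^2\Big].
\end{equation}
By homogeneity, each of the three expectations is a positive multiple of the corresponding integral over $\Sph$. On spherical harmonics of degree $n>j$, the operator $C_j$ acts by a scalar, which vanishes if and only if $n\equiv j\pmod2$ \cite[Appendix D]{Bach17}.

Let $V$ be the span of the spherical harmonics of degrees $n>k$ with $n\equiv k\pmod 2$. Then $C_k$ vanishes on $V$, and $C_{k-1}$ maps $V$ onto itself. If $\HH^0_\AA\subset\HH^0_\BB$, then \eqref{E:Douglas} and \eqref{E:zero} give a constant $C$ such that
\[
\|pF\|_{L^2(\Sph)}\leq C\|qF\|_{L^2(\Sph)},\qquad F\in\overline V .
\]
The closure $\overline V$ has finite codimension in the space of $L^2$ functions of parity $(-1)^k$. If the open symmetric set $\{|p|>C|q|\}\subset\Sph$ were nonempty, then some nonzero $F\in\overline V$ would vanish outside it, which contradicts the last inequality. Hence $|p|\leq C|q|$.

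By the rotation invariance of $u$, we have $\HH^0_{g\cdot\AA}=g\cdot\HH^0_\AA$. If $\HH^0_\AA$ is invariant, then the first part shows that the zero set of $p$ on the sphere is invariant, and so it is empty. Conversely, let $p$ be elliptic and $q=p\circ g^{-1}$. Then $p/q$ and $q/p$ are smooth away from the origin and homogeneous of degree zero. By the product rule, the forms \eqref{E:zero} for $p$ and $q$ are comparable. Thus $g\cdot\HH^0_\AA=\HH^0_\AA$ by \eqref{E:Douglas}. \qed

\end{document}
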